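\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cleveref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{Optimal Decentralized Procurement with Free Identities in Large Poisson Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Decentralized Procurement with Free Identities}
\institute{}
\maketitle

\begin{abstract}
A permissionless protocol that buys computation would like to spread the work over many providers, but it can neither observe their costs nor stop them from bidding under several names. We study what it can achieve when the number of providers is Poisson and their private costs are independent draws from a continuous positive density on a compact interval. Our lower bounds cover all anonymous mechanisms and all of their Bayes--Nash equilibria. We first show that safety rules out decentralization. If no provider ever loses money in equilibrium and the budget is subexponential in the market size, then in the large-market limit the expected share of work done outside the $k$ cheapest providers is at most $e^{-\Omega(\sqrt{k})}$. The exponent is tight for uniform costs.

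We then allow losses and find the optimal mechanism, in the limit where the work is shared by many providers who form a vanishing fraction of the market. Fix any target split that decreases continuously up to a cost cutoff and leaves no rent beyond it. The least total variance of provider profits that achieves this split is the value of an explicit quadratic program, and a proportional allocation with a tax on pairs of bids attains it. For a given Herfindahl index, we obtain the exact leading constants of the least payment and of the least variance at that payment. In sufficiently large markets, a Tullock contest attains the least payment with $5/3$ times the least variance.
\end{abstract}

\section{Introduction}

Prover markets, inference networks and consensus protocols buy work from whoever chooses to show up. The efficient way to do so is to hand everything to the lowest bidder. A protocol with one supplier, however, is exposed to that supplier's outages and eventually to its prices, so designers want to split the work. Two things stand in the way. Costs are private, so providers need a reason to reveal them. Identities are free, so a rule that favors small providers invites a large one to pose as several.

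Garimidi, Neuder and Roughgarden~\cite{GNR} formulated this problem and analyzed three mechanisms for it. Their truthful mechanism and their paid-as-bid mechanism are \emph{ex-post safe}, meaning that a provider can take part without risking a loss, but neither is Sybil-proof. Their Tullock contest is Sybil-proof but not safe, and they analyze it with commonly known costs. Among the questions that they leave open are the following.
\begin{itemize}
\item Can a mechanism be Sybil-proof and safe without being winner-take-all?
\item What happens when providers have only a prior over their competitors?
\item Which mechanism is optimal, in a model where all of them can be compared?
\end{itemize}
We take up the first and third questions in the setting of the second. Our model combines independent private costs~\cite{Myerson81} with Poisson uncertainty about the number of players~\cite{Myerson98}. Some uncertainty of this kind is needed for Sybils to matter, since a protocol that knew the number of providers could refuse to trade whenever it saw too many bids. In this model, free identities add nothing, to first order, to the expected payment needed for decentralization. Instead they force providers to bear risk, and we determine how much.

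\subsection{Summary of results}

The market contains $\Theta(n)$ providers in expectation. Costs are measured from the lowest possible cost, in units that make the $k$th lowest about $k$ when $1\ll k\ll n$. A mechanism may know the prior, use any message space and charge any fees. Our lower bounds apply whether or not providers use Sybils in equilibrium.

\Cref{sec:safe} treats equilibria in which nobody loses money and total payments never exceed a budget $B$. The expected share of work done outside the $k$ cheapest providers is then at most $Ce^{-\sqrt k/C}+CBe^{-n/C}$, where $C$ depends only on bounds for the cost density (\Cref{thm:safe}). So unless the budget is exponential in the size of the whole market, a constant number of providers do almost all of the work that is done. For uniform costs and large $n$, a safe mechanism attains $e^{-O(\sqrt k)}$ (\Cref{thm:tight}).

\Cref{sec:tax} allows losses. Suppose that at least half of the job is done and the Herfindahl index (the expected sum of squared shares) is at most $1/k$. Then the profits of the low-cost providers must fluctuate by $\Omega(\sqrt k)$ times the largest expected profit in the market, whatever the protocol pays (\Cref{thm:gamble}). We therefore minimize the \emph{risk}, the sum of the providers' profit variances, as $k\to\infty$ with $k=o(n)$. Our main result, \Cref{thm:main}, gives the least risk up to $o(k^2)$ for every target split that decreases continuously up to a cutoff and leaves no rent beyond it. The optimal mechanism allocates proportionally, pays Myerson's expected payments, taxes every pair of bids, and refunds to each bid the tax it would expect from genuine rivals. The tax has a closed form when the split is convex or equal. As a consequence, completing the job with Herfindahl index $1/k$ costs at least $(\frac89-o(1))k$, and the least risk at that payment is $(\frac{16}{135}+o(1))k^2$ (\Cref{thm:hhi}).

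\Cref{sec:tullock} compares this optimum with the Tullock contest, to which we add a nominal bid by the protocol. For $n\ge k^2$ and a suitable prize, every equilibrium has Herfindahl index $(1+o(1))/k$ and payment $(\frac89+o(1))k$. This payment would be optimal even with verified identities. The risk is $(\frac{16}{81}+o(1))k^2$, which is $5/3$ times the optimum (\Cref{thm:tullock}). \Cref{sec:conclusion} discusses the limits of these results.

\subsection{Related Work}

\paragraph*{Sybil-proof auctions.}
Yokoo et al.~\cite{Yokoo} study false-name bids in combinatorial auctions. Gafni et al.~\cite{Gafni} give a Bayesian analysis for VCG, and Mazorra and Della Penna~\cite{MDP} consider Sybil games with an unknown number of players. The work closest to \Cref{sec:safe} is that of Pan et al.~\cite{Pan}. They prove that the second-price auction is the only symmetric, non-wasteful, truthful and ex-post Sybil-proof mechanism with normalized payments. They also show that this fails under Bayesian Sybil-proofness, using a lottery among bidders above a high threshold. \Cref{thm:safe} bounds how far any safe construction of that kind can go in a Poisson market. Our \Cref{lem:sim} is a form of their revelation principle for Sybils. Bahrani et al.~\cite{BNW} study procurement against adversarial providers, which is a different reason to hire more than one.

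\paragraph*{Proportional rules and contests.}
Chen et al.~\cite{CPR} and Leshno and Strack~\cite{LS} characterize proportional rewards axiomatically, and Arnosti and Weinberg~\cite{AW} analyze concentration in the resulting Tullock contest~\cite{Tullock}. Li et al.~\cite{LWC} show that, with complete information, this contest has the lowest Herfindahl index among the Sybil-proof members of a two-parameter family. We compare it with all mechanisms, under private information.

\paragraph*{Techniques.}
Side bets with mean zero under honest play go back to Cr\'emer and McLean~\cite{CM}, and Chen et al.~\cite{CSZZ} use mean-zero adjustments in transaction fee mechanisms. \Cref{lem:influence} is a standard inequality of Cram\'er--Rao type, and we use it in the spirit of bounds on the influence of one player among many~\cite{AS}. The inequality in \Cref{lem:closed} is of Hornich--Hlawka type~\cite{Ressel}. We include short proofs of both.

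\section{Model}\label{sec:model}

A protocol buys one divisible unit of work. A provider with cost $c$ who does a share $x$ and is paid $p$ has utility $p-cx$. Fix a continuous function $f:[0,1]\to[1/\kappa,\kappa]$ with $f(0)=1$. In a market of size $n$, the set $\omega$ of provider costs is a Poisson process on $[0,n]$ with intensity measure
\[
\mu(dt)=f(t/n)\,dt .
\]
A Poisson number of independent costs with any continuous positive density on a compact interval takes this form after two normalizations. We subtract the lowest possible cost, per unit of work, from costs and payments, and we choose the unit of money. Each provider knows only her own cost. From her point of view, her rivals again form a Poisson process with intensity $\mu$~\cite{Myerson98}.

\begin{definition}[Mechanism]
A mechanism has a measurable message space. Given a finite multiset of messages, it assigns to each a nonnegative share and a real payment, possibly at random. Shares sum to at most one, and the rule is symmetric in the messages. A provider may send any finite multiset of messages, including the empty one, and receives their total share and payment.
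\end{definition}

\begin{definition}[Equilibrium]
An equilibrium is a possibly mixed strategy, mapping costs to multisets of messages, that is a best response for every cost when all rivals follow it. A mechanism with message space $[0,n]$ is \emph{Bayesian Sybil-proof} if submitting one truthful bid is an equilibrium.
\end{definition}

Fix an equilibrium; we assume that the expectations defining it exist. Let $x(t;\omega)$ and $u(t;\omega)$ be the share and utility of a provider with cost $t$ whose rivals have costs $\omega$, averaged over the coins of the mechanism and the strategies. Her expected share is $X(t)=\E\, x(t;\omega)$ and her \emph{rent} is $R(t)=\E\, u(t;\omega)$. We write $\omega+t$ and $\omega-t$ for adding and removing a point.

\begin{definition}[Safety and budget]
An equilibrium is \emph{safe} if $u(t;\omega)\ge0$ for almost all $(t,\omega)$. It has \emph{budget} $B$ if the total payment is almost surely at most $B$.
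\end{definition}

The definition in~\cite{GNR} asks that some nontrivial strategy avoid losses against all bids. Ours concerns the strategy that providers actually use, and tests it only against the bids that they actually face.

\begin{definition}[Work, payment, Herfindahl index and risk]
These four quantities are, respectively,
\begin{align*}
W&=\int X\,d\mu, & \Pi&=\int \bigl(R(t)+tX(t)\bigr)\,d\mu(t),\\
H&=\int \E\, x(t;\omega)^2\,d\mu(t), & V&=\int \Var u(t;\omega)\,d\mu(t).
\end{align*}
\end{definition}

Each is an expected sum over real providers rather than identities. For example, an equal split of the job among $k$ providers has $H=1/k$. Averaging over coins preserves safety and budgets and can only lower $H$ and $V$, so it only strengthens our lower bounds. Our mechanisms are deterministic.

We use two standard facts about Poisson processes~\cite{LP}. The first is the Mecke formula. For nonnegative or integrable $G$, with the sum taken over ordered tuples of distinct points,
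\begin{equation}\label{eq:mecke}
\E\sum_{t_1,\dots,t_j\in\omega}G(t_1,\dots,t_j;\omega-t_1-\dots-t_j)=\int \E\, G(t_1,\dots,t_j;\omega)\,d\mu^j .
\end{equation}
The second is that, for bounded $h$, the sum $S=\sum_{t\in\omega}h(t)$ satisfies $\ln\E e^{\lambda S}=\int(e^{\lambda h}-1)\,d\mu$. Hence its $j$th cumulant is $\int h^j d\mu$, and for $h\ge0$ and $y>0$,
\begin{equation}\label{eq:tail}
\Pr[S\le \E S-y]\le\exp\bigl(-y^2/(2\Var S)\bigr).
\end{equation}

All of our lower bounds come from letting one provider imitate several.

\begin{lemma}[Simulation]\label{lem:sim}
In any equilibrium, for every cost $c$ and every finite multiset $T$ of costs, possibly drawn at random independently of $\omega$,
\begin{equation}\label{eq:sim}
R(c)\ge \E\sum_{t\in T}\bigl[u(t;\omega+T-t)+(t-c)\,x(t;\omega+T-t)\bigr].
\end{equation}
Moreover, $R\ge0$, $R(c)=R(n)+\int_c^nX(t)\,dt$, and $R(0)\le R(n)+\kappa$.
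\end{lemma}
\begin{proof}
The provider can run the equilibrium strategy independently for each $t\in T$ and send all of the resulting messages. The mechanism sees what it would see if these were separate providers, which gives \eqref{eq:sim}. The empty multiset gives $R\ge0$. Singletons give $R(c)\ge R(t)+(t-c)X(t)$, so $R$ is convex with subgradient $-X$, and the integral formula follows. Finally, $\int_0^nX\,dt\le\kappa W\le\kappa$. \qed
\end{proof}

\section{Safe Mechanisms}\label{sec:safe}

Let $\tau_k$ be the expected total share of the providers who are not among the $k$ cheapest. In this section, $C$ denotes a positive constant that depends only on $\kappa$ and may change from line to line.

\begin{theorem}[Safety forces concentration]\label{thm:safe}
For $n\ge8$ and $k\ge1$, every safe equilibrium with budget $B$, of any mechanism, satisfies
\[
\tau_k\le Ce^{-\sqrt k/C}+CBe^{-n/C}.
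\]
\end{theorem}

The reason is that a safe mechanism must cover the cost of every provider it hires. A cheap provider who imitates several expensive ones therefore earns a margin on each of them, and the next lemma shows that her extra identities are lost in the Poisson noise.

\begin{lemma}[Flooding]\label{lem:flood}
Let $I\subseteq[c,n]$ be an interval with $w=\mu(I)>0$, and let $j\ge1$ be an integer. Suppose that $0\le\gamma(t;\omega)\le u(t;\omega)+(t-c)x(t;\omega)$ for almost all $t\in I$ and $\omega$, and that $Y=\sum_{t\in\omega\cap I}\gamma(t;\omega-t)\le M$ almost surely. Then
\[
\E Y\le\frac{2w}{j}R(c)+2M\exp\Bigl(-\frac{w}{32j^2}\Bigr).
\]
\end{lemma}
\begin{proof}
If $w<4j^2$, the last term is at least $M$, so assume $w\ge4j^2$. Let $T$ consist of $j$ independent draws from $\mu$ conditioned on $I$, and let $N=|\omega\cap I|$. By \eqref{eq:mecke}, null events remain null when these points are added. Then \eqref{eq:sim} and \eqref{eq:mecke} give
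\[
R(c)\ge\frac{j}{w^j}\int_{I^j}\E\,\gamma(t_1;\omega+t_2+\dots+t_j)\,d\mu^j
=\frac{j}{w}\,\E\Bigl[Y\prod_{i=1}^{j-1}\frac{N-i}{w}\Bigr].
\]
The quantity in brackets is nonnegative. If $N\ge w-w/(4j)$, each factor of the product is at least $1-1/(2j)$, so the product is at least $1/2$. By \eqref{eq:tail}, the opposite event has probability at most $\exp(-w/(32j^2))$, and on it we use $Y\le M$. \qed
\end{proof}

\begin{proof}[of \Cref{thm:safe}]
Fix $c\le n/2$ and $1\le d\le n/4$. We bound both terms of $R(c+d)=R(n)+\int_{c+d}^nX\,dt$ in terms of $R(c)$.

For the first term, apply \Cref{lem:flood} with $I=[n/2,n]$, $\gamma=u$ and $j=8$. Utilities are nonnegative and sum to at most the total payment, so we may take $M=B$. Since $\E Y\ge wR(n)$ and $w\ge n/(2\kappa)$,
\begin{equation}\label{eq:top}
R(n)\le\tfrac14R(c)+\varepsilon,\qquad\text{where }\varepsilon=\frac{4\kappa B}{n}\,e^{-n/(4096\kappa)}.
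\end{equation}

For the second term, let $d_\ell=2^\ell d$ and $I_\ell=[c+d_\ell,c+2d_\ell)$ for those $\ell\ge0$ with $c+2d_\ell\le n$, and extend the last of these intervals to $n$. They partition $[c+d,n]$, and $d_\ell/\kappa\le\mu(I_\ell)\le3\kappa d_\ell$. By safety, we can apply \Cref{lem:flood} to $I_\ell$ with $\gamma=d_\ell x$, $M=d_\ell$ and $j_\ell=\lceil48\kappa^2\rceil(\ell+1)^2$. This gives
\[
\int_{I_\ell}X\,dt\le\kappa\int_{I_\ell}X\,d\mu\le\frac{R(c)}{8(\ell+1)^2}+2\kappa\exp\Bigl(-\frac{2^\ell d}{32\kappa j_\ell^2}\Bigr).
\]
The first terms sum to at most $R(c)/4$. Because $2^\ell/j_\ell^2\ge(\ell+1)/C$, the second terms sum to at most $Ce^{-d/C}$. Adding \eqref{eq:top},
\begin{equation}\label{eq:halve}
R(c+d)\le\tfrac12R(c)+Ce^{-d/C}+\varepsilon .
\end{equation}

\Cref{lem:sim} and \eqref{eq:top} with $c=0$ give $R(0)\le2\kappa+2\varepsilon$. For $1\le t\le n/2$, start from $c=0$ and apply \eqref{eq:halve} $\lfloor\sqrt t\rfloor$ times with $d=\sqrt t\le n/4$. As $R$ is nonincreasing,
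\[
R(t)\le Ce^{-\sqrt t/C}+4\varepsilon .
\]
After enlarging $C$, monotonicity extends this bound to all $t\in[0,n]$.

Finally, let $z=\min\{n,k/(2\kappa)\}$. The number $N$ of costs in $[0,z]$ has mean at most $k/2$, so $\Pr[N>k]\le2^{-k}\E\,2^N\le(\sqrt e/2)^k$. If $N\le k$, everyone outside the $k$ cheapest has cost above $z$. The expected work of such providers is zero if $z=n$, and is otherwise at most $\kappa R(z)$. The theorem follows. \qed
\end{proof}

In particular, choose $k_0$ with $Ce^{-\sqrt{k_0}/C}\le1/8$. If $W\ge1/2$ and $CBe^{-n/C}\le1/8$, the $k_0$ cheapest providers do at least a quarter of the job in expectation. Cauchy--Schwarz then gives $H\ge1/(16k_0)$, however large the market is.

The square root in \Cref{thm:safe} cannot be improved. The mechanism that shows this gives a small share to each bid that follows a gap of length $\sqrt k$, and the rest to the lowest bid (see \Cref{app:tight} for the proof).

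\begin{theorem}[The exponent is tight]\label{thm:tight}
Let $f\equiv1$, $k\ge1$ and $n\ge4k+e^{4k}$. There is a Bayesian Sybil-proof mechanism that allocates the whole job whenever someone bids, and whose truthful equilibrium is safe, has budget $n$, and satisfies $\tau_k\ge e^{-9\sqrt k}/16$.
\end{theorem}

\section{Pairwise-Tax Mechanism}\label{sec:tax}

We now allow losses and ask how small the risk can be. To deter Sybils, a mechanism must make one identity hurt another. It cannot tell Sybils from genuine rivals, so the random arrival of rivals then makes profits fluctuate. Let
\[
D(s,t)=R(s)-\E\, u(s;\omega+t)
\]
be the expected harm that an extra rival with cost $t$ does to a provider with cost $s$.

\begin{lemma}[Harm implies variance]\label{lem:influence}
If $\Var u(s;\omega)$ is finite, then it is at least $\int D(s,t)^2\,d\mu(t)$.
\end{lemma}
\begin{proof}
For bounded $h$, the sum $\sum_{t\in\omega}h(t)$ has variance $\int h^2d\mu$. By \eqref{eq:mecke}, its covariance with $u(s;\omega)$ is $-\int h(t)D(s,t)\,d\mu(t)$. Apply Cauchy--Schwarz with $h(t)=D(s,t)\ind[|D(s,t)|\le M]$ and let $M\to\infty$. \qed
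\end{proof}

This already gives a bound that holds in every finite market and at any payment. Recall that $R(0)$ is the largest rent.

\begin{theorem}[Decentralization requires risk]\label{thm:gamble}
Consider any equilibrium with $W\ge1/2$ and $H\le1/k$, and define $z$ by $\mu([0,z])=k/16$. Then $V\ge k^2/(128\kappa)^2$, and
\[
\Bigl(\frac{1}{\mu([0,z])}\int_0^z\Var u(s;\omega)\,d\mu(s)\Bigr)^{1/2}\ge\frac{\sqrt k}{16\kappa^2}\,R(0).
\]
\end{theorem}
\begin{proof}
Cauchy--Schwarz gives $(\int_IX\,d\mu)^2\le\mu(I)/k$ for every interval $I$. So $\mu([0,n])\ge k/4$, the point $z$ exists, and $\int_0^zX\,d\mu\le1/4\le\int_z^nX\,d\mu$. By \Cref{lem:sim}, $R(z)\ge1/(4\kappa)$ and $R(0)\le R(z)+\kappa/4\le2\kappa^2R(z)$.

We may assume that the integral in the statement is finite. For $s\le t\le z$, inequality \eqref{eq:sim} with $c=s$ and $T=\{s,t\}$ gives $D(s,t)+D(t,s)\ge R(t)\ge R(z)$. Taking $L^2(\mu\times\mu)$ norms on $[0,z]^2$ and using \Cref{lem:influence}, we get $\int_0^z\Var u\,d\mu\ge(kR(z)/32)^2$. Both claims follow. \qed
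\end{proof}

To find the optimal mechanism, we consider sequences of markets, mechanisms and equilibria indexed by $k\to\infty$, with $f$ fixed and $n/k\to\infty$. The designer specifies a target under which a provider with cost $kt$ should expect a share of about $g(t)/k$.

\begin{definition}[Share curve]
A \emph{share curve} is a nonincreasing function $g$ on $[0,\infty)$ with $\int g=1$ that, for some finite $L$, is continuous on $[0,L]$, positive on $[0,L)$ and zero on $(L,\infty)$. A sequence of equilibria \emph{realizes} $g$ if $H=O(1/k)$, $R(n)\to0$, and $g_k(t):=kX(kt)$ converges to $g$ in $L^1[0,\infty)$. Here $X=0$ beyond $n$.
\end{definition}

By \Cref{lem:sim}, in such a sequence $R(kt)$ converges uniformly to $r(t):=\int_t^\infty g$. For $y\ge0$, define
\[
P(y)=\min_{0\le c\le L}\bigl(r(c)+cy\bigr).
\]
This is the most that can be paid for a share $y/k$ without tempting anyone to deviate. It is concave and nondecreasing, with $P(0)=0$ and $P\le1$. Since $r$ is convex with derivative $-g$, we have $P(g(t))=r(t)+tg(t)$ on $[0,L]$, which is the limiting expected payment at cost $kt$. Concavity means that small shares earn more per unit. The gain from collecting a given share through $m$ bids is
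\[
\Gamma(t_1,\dots,t_m)=\sum_{i=1}^mP(g(t_i))-P\Bigl(\sum_{i=1}^mg(t_i)\Bigr)\in[0,m-1].
\]

\begin{definition}[Deterrent]
A \emph{deterrent} for $g$ is a bounded, symmetric, measurable function $K$ on $[0,L]^2$ such that, summing over ordered pairs,
\begin{equation}\label{eq:deter}
\sum_{i\ne j}K(t_i,t_j)\ge\Gamma(t_1,\dots,t_m)\quad\text{for all }m\ge2\text{ and }t_1,\dots,t_m\in[0,L].
\end{equation}
Let $v(g)$ be the infimum of $\int_0^L\!\int_0^LK(s,t)^2\,ds\,dt$ over all deterrents.
\end{definition}

The constant $1/2$ is a deterrent, so $v(g)$ is finite.

\begin{definition}[Pairwise-tax mechanism]
Fix a deterrent $K$ and a number $\eta>0$, and let $K_\eta=K+\eta$. Bids above $kL$ are ignored. If the remaining bids are $kt_1,\dots,kt_N$, bid $i$ receives the share $x_i=g(t_i)/\sum_jg(t_j)$, with $0/0=0$, and the payment
\[
p_i=P_k(t_i)-\sum_{j\ne i}K_\eta(t_i,t_j)+k\int_0^LK_\eta(t_i,s)f(ks/n)\,ds .
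\]
Here $P_k(t)=ktX(kt)+\int_{kt}^nX$ is Myerson's expected payment~\cite{Myerson81}, computed from this allocation rule with truthful rivals.
\end{definition}

The last term refunds the expected tax caused by genuine rivals. The tax that a provider's identities impose on each other is not refunded. Our main theorem says that no other way of deterring Sybils does better.

\begin{theorem}[Optimal mechanism]\label{thm:main}
Let $g$ be a share curve, and let $k\to\infty$ with $n/k\to\infty$.
\begin{enumerate}
\item[(i)] Every sequence of equilibria that realizes $g$, of any mechanisms, has risk $V\ge(v(g)-o(1))k^2$.
\item[(ii)] There are pairwise-tax mechanisms, Bayesian Sybil-proof for all large $k$, whose truthful equilibria realize $g$ with $V=(v(g)+o(1))k^2$. They allocate the whole job with probability $1-e^{-\Omega(k)}$, and they satisfy $kH\to\int g^2$ and $\Pi/k\to\int_0^LP(g(t))\,dt$.
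\end{enumerate}
\end{theorem}

\begin{proof}
(i) We extract a deterrent from the harm function $D$. Suppose that $V/k^2\to v_0<\infty$ along a subsequence; we must show that $v_0\ge v(g)$. Partition $[0,L]$ into intervals of equal length $\delta$, called cells. For a cell $I$, let $w_I=\mu(kI)=(1+o(1))k\delta$, and let $\nu_I$ be $\mu$ conditioned on $kI$. Put $D_k(I,J)=\iint D\,d\nu_I\,d\nu_J$. Jensen's inequality and \Cref{lem:influence} give $\sum_{I,J}w_Iw_JD_k(I,J)^2\le V$. So along a further subsequence, each $D_k(I,J)$ has a limit $D_\infty(I,J)$, and
\begin{equation}\label{eq:norm}
\sum_{I,J}\delta^2D_\infty(I,J)^2\le v_0 .
\end{equation}

Fix $m\ge2$, cells $I_1,\dots,I_m$ (repetitions allowed) and $c\in[0,L]$. Let a provider with cost $kc$ simulate $T=\{\theta_1,\dots,\theta_m\}$, where the $\theta_i\sim\nu_{I_i}$ are independent. We claim that, for each $i$,
\begin{align}
\E\, u(\theta_i;\omega+T-\theta_i)&=\E R(\theta_i)-\sum_{j\ne i}D_k(I_i,I_j)+o(1),\label{eq:addu}\\
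\E\bigl[(\theta_i-kc)\,x(\theta_i;\omega+T-\theta_i)\bigr]&=\E\bigl[(\theta_i-kc)X(\theta_i)\bigr]+o(1).\label{eq:addx}
\end{align}
That is, interactions among three or more identities are negligible when the risk is $O(k^2)$.

To prove the claim, let $m_J$ be the number of $j\ne i$ with $I_j=J$. Let $N_J=|\omega\cap kJ|$ and $\xi_J=N_J/w_J-1$. By \eqref{eq:mecke}, the law of $\omega+T-\theta_i$ has density
\[
\Lambda=\prod_J\prod_{\ell=0}^{m_J-1}\frac{N_J-\ell}{w_J}=\prod_J\prod_{\ell=0}^{m_J-1}\Bigl(1+\xi_J-\frac{\ell}{w_J}\Bigr)
\]
with respect to the law of $\omega$. Every fixed $L^p$ norm of $\xi_J$ is $O(k^{-1/2})$. Expanding the product therefore gives $\Lambda=1+\sum_{j\ne i}\xi_{I_j}+\rho$, where $\E\rho=0$ and $\|\rho\|_2=O(1/k)$. Again by \eqref{eq:mecke}, $\E[u(\theta_i;\omega)\xi_J]=-D_k(I_i,J)$. Since $\rho$ has mean zero and is independent of $\theta_i$,
\[
\bigl|\E[u(\theta_i;\omega)\rho]\bigr|=\bigl|\E[(u(\theta_i;\omega)-R(\theta_i))\rho]\bigr|\le\sqrt{V/w_{I_i}}\,\|\rho\|_2=O(k^{-1/2}).
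\]
This proves \eqref{eq:addu}. The error in \eqref{eq:addx} is at most $kL\sqrt{H/w_{I_i}}\,\|\Lambda-1\|_2=O(k^{-1/2})$.

Substituting the claim into \eqref{eq:sim} and taking limits,
\[
r(c)\ge\sum_{i}\frac1\delta\int_{I_i}\bigl(P(g(t))-cg(t)\bigr)\,dt-\sum_{i\ne j}D_\infty(I_i,I_j).
\]
Let $\eta_\delta$ be the largest oscillation of the integrand on a cell, over all $c\in[0,L]$. By uniform continuity, $\eta_\delta\to0$ as $\delta\to0$. For any points $t_i\in I_i$, choose $c$ to attain the minimum defining $P(\sum_ig(t_i))$. Then
\[
\sum_{i\ne j}D_\infty(I_i,I_j)+m\eta_\delta\ge\Gamma(t_1,\dots,t_m).
\]
Define $K=\frac12(D_\infty(I,J)+D_\infty(J,I))+\eta_\delta$ on $I\times J$. Since $m\le m(m-1)$, this is a deterrent. By \eqref{eq:norm}, its $L^2$ norm is at most $\sqrt{v_0}+L\eta_\delta$. Letting $\delta\to0$ proves (i).

(ii) First fix $K$ and $\eta$. Let $Q=\sum_{s\in\omega}g(s/k)$ be the total weight of truthful rivals, so that $x(kt;\omega)=g(t)/(Q+g(t))$. We have $\E Q=(1+o(1))k$. By \eqref{eq:tail}, $\Pr[Q\le(1-\epsilon)k]=e^{-\Omega(k)}$ for each fixed $\epsilon>0$. Using this for the upper bound and Jensen's inequality for the lower bound,
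\[
k^j\,\E\, x(kt;\omega)^j\to g(t)^j\quad\text{uniformly on }[0,L],\text{ for }j=1,2 .
\]
A single bid $kt\le kL$ has expected payment $P_k(t)$, and $X$ is nonincreasing. So truthful bidding is optimal among single bids, and it yields $R(c)=\int_c^nX\ge0$. It follows that $R(kt)\to r(t)$ and $P_k(t)\to P(g(t))$ uniformly on $[0,L]$. This gives every assertion except those about Sybils and risk.

Consider a provider with cost $kc$, where $c\le L$, who submits $m\ge2$ bids $kt_1,\dots,kt_m$ that are not ignored. Let $y=\sum_ig(t_i)\le mg(0)$. By Jensen's inequality, her expected share is at least $y/(\E Q+y)\ge(y-o(1)m^2)/k$. Here and in the next display, $o(1)$ is uniform in $m$, $c$ and the bids. By \eqref{eq:deter}, her expected utility is at most
\[
\sum_iP(g(t_i))-\sum_{i\ne j}K_\eta(t_i,t_j)-cy+o(1)m^2\le P(y)-cy-\Bigl(\frac\eta2-o(1)\Bigr)m^2 .
\]
Since $P(y)-cy\le r(c)=R(kc)+o(1)$, this is less than $R(kc)$ for all large $k$. A provider with cost above $kL$ earns no more from these bids than one with cost $kL$, and $R(kL)=0$. So the mechanism is Bayesian Sybil-proof.

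The utility at cost $kt\le kL$ has two random terms. The tax has variance $k\int_0^LK_\eta(t,s)^2f(ks/n)\,ds$, and the production cost $kt\,x(kt;\omega)$ has variance $O(1)$. Integrating against $\mu$ gives $V/k^2\to\iint K_\eta^2$. Finally, let $\iint K^2\to v(g)$ and $\eta\to0$ sufficiently slowly as $k$ grows. The allocation and the rents do not depend on $K$ or $\eta$, so the other assertions are unaffected. \qed
\end{proof}

For many share curves, it is enough to deter pairs of identities.

\begin{lemma}[Closed form]\label{lem:closed}
Let $K_g(s,t)=\frac12\Gamma(s,t)$. If $g$ is convex on $[0,\infty)$ or constant on $[0,L]$, then $K_g$ is a deterrent and $v(g)=\iint K_g^2$.
\end{lemma}
\begin{proof}
The case $m=2$ of \eqref{eq:deter} shows that every deterrent satisfies $K\ge K_g\ge0$. So it suffices to show that $K_g$ is one. If $g$ is constant on $[0,L]$, then $\Gamma(t_1,\dots,t_m)=m-1$ and $K_g=1/2$.

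If $g$ is convex, then so is $P'(y)=\min\{c\ge0:g(c)\le y\}$. Let $\Delta(y,z)=P(y)+P(z)-P(y+z)$. Its derivative in $z$ is $P'(z)-P'(y+z)$, which is nonincreasing. Thus $\Delta(y,\cdot)$ is concave and vanishes at zero, so it is subadditive. With $y_i=g(t_i)$, telescoping gives
\[
\Gamma(t_1,\dots,t_m)=\sum_{j}\Delta\Bigl(y_j,\sum_{i<j}y_i\Bigr)\le\sum_{i<j}\Delta(y_j,y_i)=\sum_{i\ne j}K_g(t_i,t_j).
\]
\qed
\end{proof}

For example, the least risk for an equal split among the providers with cost below $k$ is $(\frac14+o(1))k^2$. We next let the designer choose the curve as well, subject to a bound on the Herfindahl index. Let
\[
q(t)=(1-3t/4)_+\qquad\text{and}\qquad g^*(t)=\tfrac32\,q(t),
\]
so that $L=4/3$ and $\int g^*=\int(g^*)^2=1$.

\begin{theorem}[Least payment and least risk]\label{thm:hhi}
Let $k\to\infty$ with $n/k\to\infty$. Every sequence of equilibria with $W\to1$ and $H\le(1+o(1))/k$ has $\Pi\ge(\frac89-o(1))k$. If also $\Pi\le(\frac89+o(1))k$, then it realizes $g^*$ and has $V\ge(\frac{16}{135}-o(1))k^2$. The pairwise-tax mechanism for $g^*$ attains both bounds, with $\eta\to0$ sufficiently slowly and
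\begin{equation}\label{eq:opttax}
K(s,t)=q(s)q(t)-\tfrac12\bigl(q(s)+q(t)-1\bigr)_+^2 .
\end{equation}
\end{theorem}
\begin{proof}
On $[0,n/k]$, let $f_k(t)=f(kt/n)$, and let $\varphi_k(t)=t+\int_0^tf_k/f_k(t)$ be the rescaled virtual cost. \Cref{lem:sim} and Fubini's theorem give
\[
\frac\Pi k=R(n)\frac{\mu([0,n])}{k}+\int\varphi_kg_kf_k .
\]
Also $W=\int g_kf_k$ and $kH\ge\int g_k^2f_k$. Let $h_k=\frac9{16}(\frac83-\varphi_k)_+$. We have $\varphi_k(t)\ge t$, and $\varphi_k(t)\to2t$ locally uniformly. So $h_k$ vanishes beyond $8/3$ and converges uniformly to $g^*$. Because $\varphi_k\ge\frac83-\frac{16}9h_k$,
\[
\varphi_kg_k\ge\tfrac83g_k+\tfrac89\bigl((g_k-h_k)^2-g_k^2-h_k^2\bigr).
\]
Integrating against $f_k$,
\[
\frac\Pi k\ge\frac89-o(1)+R(n)\frac{\mu([0,n])}{k}+\frac89\int(g_k-h_k)^2f_k .
\]
This proves the payment bound. If it is attained, then $R(n)\to0$ and $g_k\to g^*$ in $L^2$, hence in $L^1[0,4/3]$. As $W\le1$, the integral of $g_k$ beyond $4/3$ tends to zero. So the sequence realizes $g^*$.

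For this curve, $r=q^2$ and $P(\frac32y)=1-(1-y)_+^2$. Hence $\int_0^LP(g^*)=8/9$, and $K_{g^*}$ is given by \eqref{eq:opttax}. The curve is convex, so \Cref{lem:closed} gives
\[
v(g^*)=\frac{16}9\int_0^1\!\!\int_0^1\Bigl(yz-\frac{(y+z-1)_+^2}{2}\Bigr)^2dy\,dz
=\frac{16}9\Bigl(\frac19-\frac{19}{360}+\frac1{120}\Bigr)=\frac{16}{135}.
\]
\Cref{thm:main} completes the proof. \qed
\end{proof}

The payment bound uses \eqref{eq:sim} only with $|T|\le1$. It therefore holds even when identities can be verified.

\section{Tullock Procurement Contests}\label{sec:tullock}

The pairwise tax deters Sybils only in expectation. In the Tullock contest of~\cite{GNR}, several bids are always equivalent to their sum, so that contest is Sybil-proof against any opposing bids. We now measure what this stronger property costs. To remove the discontinuity at zero, we let the protocol place a nominal bid of one.

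\begin{definition}[Tullock contest with a nominal bid]
Given a prize $B$ and bids $b_i\ge0$, the shares are $x_i=b_i/(1+\sum_jb_j)$ and the payments are $p_i=Bx_i-b_i$.
\end{definition}

\begin{theorem}[The contest is payment-optimal]\label{thm:tullock}
Let $B=4k^2/9$ and $n\ge k^2$. The contest has an equilibrium. As $k\to\infty$, every sequence of its equilibria satisfies
\[
W\to1,\qquad kH\to1,\qquad \Pi/k\to\tfrac89,\qquad V/k^2\to\tfrac{16}{81}.
\]
\end{theorem}

The proof, in \Cref{app:tullock}, uses the bound on rents in \Cref{lem:sim} to show that each bid is a small fraction of the expected total. The total then concentrates, and the first-order conditions make bids asymptotically linear in cost.

By \Cref{thm:hhi}, no mechanism completes the job at the same Herfindahl index with a smaller leading-order payment. The contest has budget $B\le n$, so it escapes \Cref{thm:safe} only because its providers sometimes lose money. Its risk is $5/3$ times the optimum, and \eqref{eq:opttax} gives an informal explanation. In the limit, the contest acts as the pairwise tax $q(s)q(t)$. The optimal mechanism lowers this tax on pairs whose combined share exceeds that of the cheapest possible provider, where the contest deters more than it needs to.

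\section{Conclusion}\label{sec:conclusion}

In a large Poisson market with private costs and free identities, a protocol with a subexponential budget must choose between safety and decentralization. If it chooses decentralization, it can match the expected payment of a protocol that verifies identities, to first order. The pairwise-tax mechanism does so with the least risk, and the Tullock contest comes within a factor of $5/3$.

\paragraph*{Model extensions.}
Our positive results have limits. The constants are asymptotic, and the mechanisms are tuned to the prior. We have not shown that truthful bidding is the only equilibrium of the pairwise-tax mechanism. Risk is the designer's objective here, while providers are risk-neutral; risk-averse providers would also bid differently. It would be interesting to know whether the optimal risk can be attained in every equilibrium, and how much uncertainty about the number of providers \Cref{thm:safe} needs beyond the Poisson case.

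\paragraph*{Empirical extensions.}
\Cref{thm:gamble} makes a prediction that does not depend on the rules of the auction. If the model describes a prover market, the ratio of profit volatility to mean profit among its low-cost providers should be at least of order $H^{-1/2}$. Testing this requires cost estimates and a way to attribute addresses to operators. A decentralized market with steady profits would suggest that something outside the model, such as capacity limits or costly identities, is at work.

\appendix
\section{Supplementary Material}

\subsection{\Cref{sec:safe} Proofs}\label{app:tight}

\begin{proof}[of \Cref{thm:tight}]
Let $z=4k$, $d=\sqrt k$ and $a(t)=\frac18e^{-2t/d}$. Call a bid $t$ \emph{isolated} if $d<t\le z$, it is not the lowest bid, and no other bid lies in $[t-d,t]$. Each isolated bid $t$ receives the share $a(t)$. Isolated bids are more than $d$ apart, so these shares sum to at most $\frac18\sum_{i\ge1}e^{-2i}<\frac18$. The lowest bid receives the rest, with ties split equally. Against truthful rivals,
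\[
X(t)=e^{-t}(1-A(t))+\ind[d<t\le z]\,a(t)(e^{-d}-e^{-t}),
\]
where $A(t)=e^{-d}\int_{\min\{t+d,z\}}^za\le\frac18$ is the expected share of the isolated bids when $t$ is lowest. The function $X$ is piecewise smooth, and it is continuous except for a downward jump at $z$. Its derivative is at most $e^{-t}(-\frac78+\frac18+\frac18)<0$, so it is decreasing. It also satisfies
\begin{equation}\label{eq:Xlow}
X(t)\ge\tfrac34e^{-t}+\ind[t\le z]\,e^{-d}a(t)\qquad\text{for all }t\in[0,n].
\end{equation}

Let $R(c)=\int_c^nX\le1$. If no bid is at most $z$, the price is that of a second-price auction with reserve $n$. Otherwise, each bid is paid its value times its share. In addition, if exactly one bid $t$ is at most $z$, it receives a bonus of $e^zR(t)$. A single bid $t$ thus has expected payment $tX(t)+R(t)$, so truthful bidding is optimal among single bids. It is safe, and the total payment is at most $\max\{n,z+e^z\}=n$.

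A multiset with at most one bid in $[0,z]$ does no better than its lowest bid alone. A multiset with two or more bids in $[0,z]$ gets no bonus and is paid as bid, so it cannot help a provider with cost above $z$. Suppose then that $c\le z$. The expected profit from holding the lowest bid is at most
\[
\max_t\,(t-c)e^{-t}=e^{-c-1}\le\tfrac34\int_c^ne^{-t}\,dt,
\]
where we use $n-c\ge1$. Now consider her bids in $[c,z]$ that can be isolated. They are more than $d$ apart, and each is isolated with probability at most $e^{-d}$. By \eqref{eq:Xlow}, her total profit is at most $R(c)$ provided that these bids satisfy $\sum_i(t_i-c)a(t_i)\le\int_c^za$. With $y_i=2(t_i-c)/d$ and $Y=2(z-c)/d$, this condition reads
\[
\sum_iy_ie^{-y_i}\le1-e^{-Y},
\]
for points $y_i\in[0,Y]$ that are more than $2$ apart. For one point, it follows from $ye^{-y}\le1-e^{-y}$. For two or more points, $Y>2$, and the sum is at most $e^{-1}+\sum_{i\ge1}2ie^{-2i}<0.74<1-e^{-2}$. So the mechanism is Bayesian Sybil-proof.

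Finally, take $t\in[z-1,z]$, so that $t-d\ge2k$. With probability $e^{-d}$, no rival lies in $[t-d,t]$. Independently, at least $k$ rivals lie in $[0,2k)$ with probability at least $1-2k/(k+1)^2\ge1/2$, by Chebyshev's inequality. If both events occur, $t$ is isolated and is not among the $k$ cheapest. By \eqref{eq:mecke}, $\tau_k\ge\frac12e^{-d}a(z)=e^{-9\sqrt k}/16$. \qed
\end{proof}

\subsection{\Cref{sec:tullock} Proofs}\label{app:tullock}

\begin{proof}[of \Cref{thm:tullock}]
Let $Z\ge1$ be the sum of the rivals' bids and the nominal bid. A provider with cost $c$ whose bids total $y$ has expected utility $(B-c)\E[y/(Z+y)]-y$. This is strictly concave in $y$ if $c<B$, and strictly decreasing otherwise. So her optimal total $b(c)$ is unique, lies in $[0,B]$, is nonincreasing in $c$, and is zero for $c\ge B$.

\emph{Existence.} The nonincreasing functions $[0,n]\to[0,B]$ form a compact convex subset of $L^1$. If the rivals' bid functions converge in $L^1$, then so does $Z$. The utilities then converge uniformly in $y\in[0,B]$, so the best responses converge pointwise and hence in $L^1$. Schauder's theorem gives a fixed point of the best-response map. Its pointwise best response is an equilibrium.

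\emph{Bids are small.} Fix any equilibrium with $B>1$, so that $Z=1+\sum_{t\in\omega}b(t)$. Let $m=\E Z$. Rents are nonnegative, so $m\le1+B$. Define the increasing function
\[
\psi(y)=1\big/\,\E\bigl[Z/(Z+y)^2\bigr].
\]
The first-order condition says that $b(c)>0$ exactly when $c<a:=B-\psi(0)$, and that $\psi(b(c))=B-c$ in this case. We have $b(0)>0$, since otherwise $Z=1$ and $\psi(0)=1<B$. Substituting the first-order condition into the utility gives
\begin{equation}\label{eq:rent}
R(c)=(B-c)\,\E\, x(c;\omega)^2 .
\end{equation}
Since $n\ge B$, we have $R(n)=0$, and so $R(0)\le\kappa$ by \Cref{lem:sim}. Jensen's inequality and \eqref{eq:rent} now give $b(0)/(m+b(0))\le\sqrt{\kappa/B}$. Thus $b(0)=O(m/k)$.

\emph{The total concentrates.} Let $\xi=Z/m-1$. For $j\ge2$, its $j$th cumulant is $\int b^jd\mu/m^j=O(k^{1-j})$. So $\E\xi^2=O(1/k)$ and $\E\xi^4=O(1/k^2)$. By \eqref{eq:tail}, the event $\xi<-1/2$ has probability $e^{-\Omega(k)}$, and on it $m/Z\le m=O(k^2)$. Write $\sim$ for equality up to a factor $1+o(1)$. Uniformly for $0\le y\le b(0)$ and $j=1,2$, these estimates give
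\[
\E\bigl[(Z+y)^{-j}\bigr]\sim\E\bigl[Z(Z+y)^{-j-1}\bigr]\sim m^{-j}.
\]
Hence $\psi(y)\sim m$ and $\psi'(y)=2\psi(y)^2\,\E[Z/(Z+y)^3]\to2$, uniformly on this range. The first-order condition then yields $m\sim B$ and, uniformly for $c<a$,
\[
b(c)\sim(a-c)/2 .
\]
In particular, $a\sim2b(0)=O(k)=o(n)$, so $f(c/n)\to1$ uniformly on $[0,a]$. Therefore $B\sim m-1=\int b\,d\mu\sim a^2/4$, which gives $a\sim4k/3$ and
\[
\int b^2\,d\mu\sim\int c\,b(c)\,d\mu(c)\sim\frac{a^3}{12}\sim\frac{B^2}{k}.
\]

\emph{The four limits.} For $c<a$ and $j=1,2$, we have $\E\, x(c;\omega)^j\sim(b(c)/B)^j$. So $W\to1$ and $H\sim1/k$. The expected production cost is $\int cX\,d\mu\sim B/k$. By \eqref{eq:rent}, the total rent is $\int R\,d\mu\sim BH\sim B/k$. Hence $\Pi\sim2B/k=8k/9$.

For the risk, fix $c<a$, write $b=b(c)$, and let $\zeta=(Z-m)/(m+b)$. Then
\[
u(c;\omega)=\frac{(B-c)b}{m+b}\Bigl(1-\zeta+\frac{\zeta^2}{1+\zeta}\Bigr)-b .
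\]
We have $\Var\zeta\sim B^{-2}\Var Z\sim1/k$. By the estimates for $\xi$, the term $\zeta^2/(1+\zeta)$ has $L^2$ norm $O(1/k)$. So $\Var u(c;\omega)\sim b(c)^2/k$ uniformly, and $V\sim B^2/k^2=16k^2/81$. \qed
\end{proof}

\end{document}
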